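# A note on the number of scenarios needed to approximate solutions of Gaussian chance constrained programs in large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios are needed to replace an $s$-dimensional standard Gaussian right-hand side in a joint chance constraint. One discrete distribution is required to reproduce each component of the optimal solution up to $\varepsilon$, for all cost vectors in $[1,\kappa]^s$ with fixed $\kappa>1$ and all probability levels in a fixed nondegenerate interval. If $\varepsilon\sqrt{\log s}$ lies between $s^{-1/8}$ and a small constant, the least number of scenarios has the exact order $s^2\varepsilon^{-3}(\log s)^{-3/2}$. The lower bound holds for arbitrary scenarios and probabilities, and an i.i.d. sample attains it. In this range, therefore, no scenario generation method improves on Monte Carlo by more than a constant factor.

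**Keywords:** chance constrained programming, sample average approximation, scenario generation, lower bounds, sample size, large dimension

## 1 Introduction

A linear program with a separated joint chance constraint takes, in its most elementary version, the form

$$\min\{c^Tx \mid \mathbb P(\xi\le x)\ge p\}. \tag{1}$$

Here $\xi$ is an $s$-dimensional random vector, $c$ has positive components and $p\in(0,1)$. We denote the solution set by $\Psi_{c,\xi,p}$. Mixed integer methods for (1) replace $\xi$ by a random vector $\eta$ with $N$ atoms (scenarios) and use one binary variable per atom. One would therefore like to know how small $N$ can be.

Henrion [5] showed that, for Gaussian $\xi$ and any given $\eta$ of this kind, a sufficiently unbalanced cost vector moves $\Psi_{c,\xi,p}$ and $\Psi_{c,\eta,p}$ arbitrarily far apart. From the Hölder stability theorem in [7] he also derived an exponential estimate for i.i.d. standard Gaussian samples. It gives precision $\varepsilon$ with $N=O(\varepsilon^{-4})$, where the constant depends on the problem in an unspecified way. His note closes with the expectation that matters deteriorate as the dimension grows.

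Known results leave room for optimism about both the precision and the dimension. In fixed dimension, point sets of low discrepancy [1] can be inserted into the same stability theorem, which reduces $\varepsilon^{-4}$ to $\varepsilon^{-2}$ up to logarithms. Scenarios and their probabilities can also be optimized [6]. Concerning the dimension, $O(s\delta^{-2})$ points approximate the distribution function uniformly up to $\delta$ [4], and the sample sizes which ensure feasibility in [10] are essentially linear in the dimension too. Lower bounds for the discrepancy, such as the bound of order $s/\delta$ in [8], do not transfer to solutions, because stability estimates work in one direction only.

We determine the required number of scenarios for balanced costs in large dimension. Throughout, $\xi\sim\mathcal N(0,I_s)$ and $\|\cdot\|$ is the maximum norm. Then (1) has a unique solution $x(c,p)$. Fix $\kappa>1$ and $0<p_1<p_2<1$, and put

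$$\mathcal D:=[1,\kappa]^s\times[p_1,p_2].$$

We call a finitely supported $\eta$ *$\varepsilon$-accurate* if, for each $(c,p)\in\mathcal D$, every point of the nonempty set $\Psi_{c,\eta,p}$ is within $\varepsilon$ of $x(c,p)$. We call it *weakly $\varepsilon$-accurate* if, for each $(c,p)\in\mathcal D$, at least one such point is. We work in the range

$$s^{-1/8}\le \varepsilon\sqrt{\log s}\le\theta_0, \tag{2}$$

where $\theta_0>0$ is a small constant. The quantity $\varepsilon\sqrt{\log s}$ measures, up to constant factors, the relative error in the individual risks $\mathbb P(\xi_j>x_j)$.

Section 2 shows that under (2) every weakly $\varepsilon$-accurate $\eta$ has at least a constant times $s^2\varepsilon^{-3}(\log s)^{-3/2}$ atoms. Section 3 shows that an i.i.d. sample of this order is $\varepsilon$-accurate with high probability. The exponent 3 is familiar for random samples from the cube root asymptotics of Kim and Pollard [9]. What is new here, as far as we know, is that it cannot be avoided by any choice of scenarios in the range (2), and that the dimension enters quadratically.

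The proof of the lower bound uses a Gaussian construction on sparse graphs. We take it, with the sign of the correlations reversed, from the proof by Carlson et al. [2] of Shearer's bound for maximum cuts [11].

## 2 Main Result

The letter $C$ and the constants in $O(\cdot)$ denote positive numbers which depend only on $\kappa,p_1,p_2$ and may change from line to line. By (2), we can make $s$ as large as needed by decreasing $\theta_0$. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_S$ for the indicator vector of an index set $S$.

We first choose coordinates adapted to the optimality conditions. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\alpha:=\varphi/\Phi$. Then $(\log\alpha)'(x)=-(x+\alpha(x))<0$. Put $\bar p:=(p_1+p_2)/2$ and define $\bar x$ by $\Phi(\bar x)^s=\bar p$. The substitution

$$v=\log\bigl(\alpha(x)/\alpha(\bar x)\bigr)$$

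is a decreasing bijection of $\mathbb R$. With $X$ denoting its inverse, set

$$T(v):=-s\log\Phi(X(v)),\qquad \psi(v):=s\,\alpha(\bar x)\,(X(v)-\bar x).$$

The function $T$ is increasing, and differentiation gives

$$\psi'(v)=-e^{-v}T'(v). \tag{3}$$

We apply the substitution to every component. The objective becomes $\sum_jc_j\psi(v_j)$, up to an increasing affine transformation. The distribution functions of $\xi$ and $\eta$ become

$$F(v)=\exp\Bigl(-\frac1s\sum_jT(v_j)\Bigr),\qquad G(v)=\sum_{a\ge v}w_a,$$

where $a$ runs through the transformed atoms of $\eta$ and $w_a$ are their probabilities.

**Lemma 1.** *There are constants $R\ge1\ge r>0$ such that the following holds for large $s$.*

1. *The solution of (1) is the unique $v$ with $F(v)=p$ for which $(e^{v_j})_j$ is proportional to $c$. If $(c,p)\in\mathcal D$, then $\|v\|\le R$.*
2. *On $[-R-2,R+2]$ one has $C^{-1}\le T'\le C$, $|T''|\le C$ and $\sqrt{\log s}\le 1/|X'|\le2\sqrt{\log s}$.*
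3. *If $v\in Q:=[-r,r]^s$, then a multiple of $(e^{v_j})_j$ lies in $[1,\kappa]^s$, and $F(v)$ lies in the middle half of $[p_1,p_2]$.*

*Proof.* Since $\log\Phi$ is concave, $x$ is optimal exactly if the constraint is active and $(\alpha(x_j))_j$ is proportional to $c$ (compare [5, (17)]). Uniqueness follows because $F(v+\sigma\mathbf 1)$ decreases strictly in $\sigma$.

Let $\bar T:=-\log\bar p=T(0)$. Mills' ratio gives $\bar x\sim\sqrt{2\log s}$ and $s\alpha(\bar x)/\bar x\to\bar T$ as $s\to\infty$. Moreover,

$$X'=-\frac1{X+\alpha(X)},\qquad T'=\frac{s\alpha(\bar x)e^v}{X+\alpha(X)},\qquad \frac{T''}{T'}=1+\frac{1+\alpha'(X)}{(X+\alpha(X))^2}.$$

Hence, uniformly on bounded sets, $X-\bar x\to0$, and each of $T,T',T''$ tends to $\bar Te^v$.

A solution with data in $\mathcal D$ satisfies $\max v_j-\min v_j\le\log\kappa$ and $T(\min v_j)\le-\log p\le T(\max v_j)$. This yields $R$. Assertions 2 and 3 follow from the same limits, with $r$ small. ∎

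For the rest of this section, let $\eta$ be weakly $\varepsilon$-accurate, assume (2) and put $\theta:=2\varepsilon\sqrt{\log s}$. By Lemma 1, the accuracy in the new coordinates is $\theta$. Also, $s\ge\theta^{-8}$. We use the two lengths

$$h:=L\theta,\qquad \ell:=L^2\theta.$$

Here $L$ is a large constant, and $\theta_0$ is taken small after $L$ has been chosen. In particular, $\ell\le1/L$. The constants in Lemmas 2–4 do not depend on $L$.

For an interval $J=[t,t')$ write $T(J):=T(t')-T(t)$. Call $m_a:=sw_a$ the *mass* of the atom $a$, and define

$$M_i(J,v):=\sum\{m_a\mid a_i\in J,\ a_j\ge v_j\text{ for all }j\ne i\}.$$

This quantity does not depend on $v_i$ and is nonincreasing in the other components.

Our hypothesis concerns solutions only, and we have to turn it into information about $M_i$. The discrete problem is not convex, but a Moreau envelope of its value function provides a substitute $\Lambda$ for the Lagrange multiplier.

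**Lemma 2.** *There are a constant $C_0$, a Borel function $\Lambda$ on $Q$ and points $y(v)$, $v\in Q$, with the following properties.*

1. *$\|y(v)-v\|\le C_0h$ and $|\Lambda(v)-1/F(v)|\le C/L$.*
2. *For every $i$ and every $J=[t,t')$ of length at most $4\ell$,*

$$M_i(J,y(v))\ge T(J)/\Lambda(v)-C\ell^2\quad\text{if }t=y_i(v), \tag{4}$$

$$M_i(J,y(v))\le T(J)/\Lambda(v)+C\ell^2\quad\text{if }t'=y_i(v). \tag{5}$$

3. *Let $v(\sigma)$, $0\le\sigma\le\sigma_0$, be a segment in $Q$ obtained by adding $\sigma$ to all components of $v(0)$ except one. Then*

$$\Bigl|\int_0^{\sigma_0}\bigl(\Lambda(v(\sigma))-1/F(v(\sigma))\bigr)\,d\sigma\Bigr|\le C\theta. \tag{6}$$

*Proof.* For $v\in Q$, let $\bar v$ be the mean of its components, and consider the objective

$$f_v(z):=\frac1s\sum_je^{v_j-\bar v}\psi(z_j).$$

For $q\in[p_1,p_2]$, let $V_v(q)$ and $V^*_v(q)$ be its minima subject to $G\ge q$ and $F\ge q$, respectively. Weak accuracy shows that $H_v:=V_v-V_v^*$ satisfies $|H_v|\le C\theta$.

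By Lemma 1, the minimum $V_v^*(q)$ is attained at $v+\sigma_v(q)\mathbf 1$, where $\sigma_v$ is $C$-Lipschitz and $\sigma_v(F(v))=0$. From (3) we obtain

$$(V_v^*)'(q)=e^{-\bar v-\sigma_v(q)}/q. \tag{7}$$

Define

$$\Omega(v):=\min_{q\in[p_1,p_2]}\bigl\{H_v(q)+\theta h^{-2}(q-F(v))^2\bigr\}.$$

The minimum exists because $V_v$ is nondecreasing and left continuous. Let $q=q(v)$ be the smallest minimizer. It is lower semicontinuous in $v$, hence Borel. The bound on $H_v$ gives $|\Omega(v)|\le C\theta$ and $|q-F(v)|\le Ch$.

Let $y=y(v)$ be a solution of the discrete problem at level $q$ which is within $\theta$ of $v+\sigma_v(q)\mathbf 1$. Put

$$\chi(v):=2\theta h^{-2}(F(v)-q),\qquad \Lambda(v):=1/F(v)+e^{\bar v}\chi(v).$$

Assertion 1 follows. We take $L$ so large that $2C_0h\le\ell$ and $1/2\le\Lambda\le C$.

For $q+\delta\in[p_1,p_2]$, minimality of $q$ gives $H_v(q+\delta)-H_v(q)\ge\chi(v)\delta-\theta h^{-2}\delta^2$. Together with (7), this yields

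$$V_v(q+\delta)-V_v(q)\ge\lambda\delta-C\delta^2/\theta, \tag{8}$$

where $\lambda:=(V_v^*)'(q)+\chi(v)=e^{-\bar v}\Lambda(v)+O(h)$.

Let $y_i$ be one endpoint of $J$, and obtain $z$ from $y$ by moving $y_i$ to the other endpoint. By (3),

$$\gamma:=f_v(z)-f_v(y)=\mp\frac{e^{-\bar v}}s\bigl(T(J)+O(\ell^2)\bigr),\qquad G(z)-G(y)=\mp\frac{M_i(J,y)}s,$$

where the upper signs apply if $y_i=t$. We claim that

$$G(z)-G(y)\le\delta:=(\gamma+\ell^2/s)/\lambda.$$

Otherwise $z$ is feasible at the level $q+\delta$. This level lies in $[p_1,p_2]$, since $\delta=O(\ell/s)$. Then (8) gives $\gamma\ge\gamma+\ell^2/s-C\ell^2/(s^2\theta)$, which is impossible because $s\theta$ is large. The claim yields both (4) and (5).

Along the segment in assertion 3, one of the differences $v_j-\bar v$ changes at a rate of at most 1, and the others change at rate $1/s$. Thus $f_{v(\sigma)}(z)$ is $C/s$-Lipschitz in $\sigma$ for $\|z\|\le R+1$. Both optimal values are attained in this cube, so $H_{v(\sigma)}(q)$ is $C/s$-Lipschitz in $\sigma$, uniformly in $q$.

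It follows that $\Omega(v(\sigma))$ is Lipschitz. Put $p(\sigma):=F(v(\sigma))$. At a point of differentiability, use the minimizer $q(v(\sigma))$ as a competitor on both sides of $\sigma$. This gives

$$\frac{d}{d\sigma}\Omega(v(\sigma))=\chi(v(\sigma))\,p'(\sigma)+O(1/s).$$

By Lemma 1, the function $e^{\bar v(\sigma)}/p'(\sigma)$ and its derivative are bounded by $C$. Multiplying by this function and integrating by parts, we obtain (6) from $|\Omega|\le C\theta$. ∎

**Lemma 3.** *If $\|v\|\le r/2$ and $J=[t,t')\subseteq[-r/2,r/2]$ has length at most $3\ell$, then*

$$|M_i(J,v)-F(v)T(J)|\le C\ell/L.$$

*Proof.* Put $v'_i:=t+C_0h$ and $v'_j:=v_j+C_0h$ for $j\ne i$. Then $y:=y(v')$ satisfies $t\le y_i\le t+2C_0h$ and $y_j\ge v_j$ for $j\ne i$. Moreover, $1/\Lambda(v')=F(v)+O(1/L)$. If $y_i<t'$, then (4) yields

$$M_i(J,v)\ge M_i([y_i,t'),y)\ge F(v)T(J)-C\ell/L.$$

If $y_i\ge t'$, the lower bound is trivial, since $T(J)\le Ch=C\ell/L$.

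For the upper bound, put $v'_i:=t'+C_0h$ and $v'_j:=v_j-C_0h$ for $j\ne i$. Then $y:=y(v')$ satisfies $M_i(J,v)\le M_i([t,y_i),y)$, and (5) applies. ∎

Let $\Delta:=r/8$. Fix an index $i$ and a *window* $W=[t,t+\ell)\subseteq[0,\Delta)$. For $\sigma\in[0,\Delta]$, we call an atom $a$ *present at $\sigma$* if $a_j\ge\sigma$ for all $j\ne i$, and we put

$$A_\sigma(a):=\{j\ne i\mid a_j<\sigma+\Delta\}.$$

For an index set $S$ not containing $i$, we then have

$$M_i(J,\sigma\mathbf 1+\Delta\mathbf 1_S)=\sum\{m_a\mid a\text{ present at }\sigma,\ a_i\in J,\ A_\sigma(a)\cap S=\emptyset\}. \tag{9}$$

The next lemma shows that a fixed share of the mass in the window depends on exactly two further coordinates.

**Lemma 4.** *There is a constant $\beta>0$ such that the following holds for large $L$. For every $\sigma\in[0,\Delta]$ and every index set $B\not\ni i$ with $|B|\le2\beta s$, the atoms present at $\sigma$ with*

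$$a_i\in W,\qquad |A_\sigma(a)|=2,\qquad A_\sigma(a)\cap B=\emptyset$$

*have total mass at least $\beta\ell$.*

*Proof.* Let $\mu_d$ be the mass of the atoms present at $\sigma$ with $a_i\in W$ and $|A_\sigma(a)|=d$. Put $\tau:=T(\sigma+\Delta)-T(\sigma)$, so that $C^{-1}\le\tau\le C$.

Let $S$ contain each $j\ne i$ independently with probability $1-z$. The expectation of (9) for $J=W$ is $\sum_d\mu_dz^d$, while

$$\mathbb EF(\sigma\mathbf 1+\Delta\mathbf 1_S)=e^{-T(\sigma)}\bigl(z+(1-z)e^{-\tau/s}\bigr)^{s-1}=e^{-T(\sigma)-\tau(1-z)}+O(1/s).$$

By Lemma 3, the function

$$g(z):=\sum_d\mu_dz^d-T(W)e^{-T(\sigma)-\tau(1-z)}$$

is therefore $O(\ell/L)$ on $[0,1]$. In particular $\sum_d\mu_d\le C\ell$, and hence $|g'''|\le C\ell$ on $[0,1/2]$. A second difference with step $L^{-1/3}$ now gives $|g''(0)|\le C\ell L^{-1/3}$. Since

$$g''(0)=2\mu_2-T(W)\tau^2e^{-T(\sigma)-\tau},$$

we obtain $\mu_2\ge\ell/C$ for large $L$.

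Again by Lemma 3, the atoms whose set $A_\sigma(a)$ meets $B$ have mass

$$M_i(W,\sigma\mathbf 1)-M_i(W,\sigma\mathbf 1+\Delta\mathbf 1_B)\le C\ell\,(|B|/s+1/L).$$

It remains to choose $\beta$ small and $L$ large. ∎

We now fix $L$ and allow constants to depend on it. The lower bound can then be proved.

**Theorem 1.** *There are $\theta_0,C>0$, depending only on $\kappa,p_1,p_2$, such that under (2) every weakly $\varepsilon$-accurate approximation of $\xi\sim\mathcal N(0,I_s)$ has at least*

$$\frac{s^2}{C\,\varepsilon^3(\log s)^{3/2}}$$

*atoms.*

*Proof.* Call an atom *relevant for $(i,W)$* if $a_i\in W$ and if, for some $\sigma\in[0,\Delta]$, it is present at $\sigma$ with $|A_\sigma(a)|=2$. We shall show that the number $n$ of these atoms satisfies

$$n\ge s/(C\theta^2). \tag{10}$$

This suffices. Indeed, a relevant atom has exactly three components below $\sigma+\Delta$, and $a_i$ is one of them. If we use $\lfloor\Delta/\ell\rfloor$ disjoint windows for each $i$, an atom is therefore relevant for at most three pairs $(i,W)$. Summing (10) gives at least $s^2/(C\theta^3)$ atoms.

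*Step 1: a sparse graph.* The sets $A_\sigma(a)$ increase with $\sigma$, so each relevant atom determines a single pair of indices. These pairs are the edges of a graph. Put

$$D:=\max\{1,2n/(\beta s)\}.$$

If $D>\theta^{-2}$, then (10) holds. So assume $D\le\theta^{-2}$. At most $\beta s$ vertices have degree greater than $D$.

Let $W^+:=[t-\ell,t+2\ell)$ and $K:=\lceil4\log(1/\theta)\rceil$. By Lemma 3, the atoms present at $0$ with $a_i\in W^+$ have total mass at most $C\theta$. Let each of them charge its mass to the indices of its $K$ smallest components $a_j$, $j\ne i$, with ties broken arbitrarily. The total charge is at most $CK\theta$. Hence, after enlarging $C$, all but at most $\beta s$ indices have charge at most $CK\theta/s$.

Let $B$ consist of the indices of exceptional degree or charge, so that $|B|\le2\beta s$. Let $U$ consist of the remaining indices other than $i$. From now on, adjacency ($\sim$) and distance refer to the graph induced on $U$.

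*Step 2: two random index sets.* Take independent standard normal variables $g_j$, $j\in U$. Following [2], put

$$Z_j^0:=g_j,\qquad Z^1_j:=g_j+D^{-1/2}\sum_{k\sim j}g_k.$$

For $\nu=0,1$, let $S^\nu$ contain $B$. Conditionally on $g$, let it contain each $j\in U$ independently with probability $\frac12+\frac14\operatorname{sign}Z_j^\nu$.

Each $j\in U$ belongs to $S^\nu$ with probability $1/2$. For fixed $\nu$, the membership indicators on two sets at distance greater than 2 are independent. At most $3D^2$ vertices lie within distance 2 of a given vertex. Hence $|S^0|$ and $|S^1|$ have equal means and variances at most $3D^2s$, and

$$\mathbb E\bigl||S^1|-|S^0|\bigr|/s\le CD/\sqrt s\le C\theta. \tag{11}$$

Harris' inequality [3] states that the expectation of a product of nonnegative nonincreasing functions of independent variables is at least the product of their expectations. For $A\subseteq U$ it gives

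$$\mathbb P(A\cap S^1=\emptyset)=\mathbb E\prod_{j\in A}\Bigl(\frac12-\frac14\operatorname{sign}Z_j^1\Bigr)\ge2^{-|A|}=\mathbb P(A\cap S^0=\emptyset).$$

If $A$ meets $B$, both probabilities vanish. If $A=\{j,k\}\subseteq U$ is an edge, then $Z^1_j$ and $Z^1_k$ have variances at most 2 and covariance at least $2D^{-1/2}$. Their correlation $\varrho$ is thus at least $D^{-1/2}$, and

$$\mathbb P(A\cap S^1=\emptyset)=\frac14+\frac{\arcsin\varrho}{8\pi}\ge\frac14+\frac1{8\pi\sqrt D}.$$

Define two random segments by

$$v_j^\nu(\sigma):=\sigma+\Delta\mathbf 1_{S^\nu}(j)\quad(j\ne i),\qquad v_i^0:=t-C_0h,\qquad v_i^1:=t+\ell+C_0h.$$

By (9) and Lemma 4, every $\sigma\in[0,\Delta]$ and every deterministic interval $J\supseteq W$ satisfy

$$\mathbb EM_i(J,v^1(\sigma))-\mathbb EM_i(J,v^0(\sigma))\ge\frac{\beta\ell}{8\pi\sqrt D}. \tag{12}$$

*Step 3: two error terms.* We shall apply (12) to a random interval and to slightly displaced points. To this end, put

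$$\rho_1^\nu(\sigma):=\sup_{J\subseteq W^+}\bigl|M_i(J,v^\nu(\sigma))-\mathbb EM_i(J,v^\nu(\sigma))\bigr|,$$

$$\rho_2^\nu(\sigma):=M_i(W^+,v^\nu(\sigma-C_0h))-M_i(W^+,v^\nu(\sigma+C_0h)),$$

where the supremum runs over half-open intervals. We claim that

$$\mathbb E\rho_1^\nu(\sigma)\le C\theta^2\quad(0\le\sigma\le\Delta),\qquad\int_0^\Delta\rho_2^\nu(\sigma)\,d\sigma\le C\theta^2. \tag{13}$$

The integral telescopes and is at most $2C_0h\,M_i(W^+,v^\nu(-C_0h))$. This is $O(\theta^2)$ by Lemma 3.

For the first estimate we use (9). An atom with $|A_\sigma(a)|>K$ is counted with probability at most $(3/4)^K\le\theta$. All such atoms together contribute at most $C\theta^2$ to $\mathbb E\rho_1^\nu$. Atoms for which $A_\sigma(a)$ meets $B$ are never counted.

Each remaining atom has charged all indices in $A_\sigma(a)$. The indicators of two such atoms are independent unless their sets $A_\sigma$ are within distance 2. Consequently, any subsum of their contributions has variance at most

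$$C\theta\cdot3KD^2\cdot CK\theta/s\le CK^2\theta^6\le C\theta^5.$$

Order these atoms by $a_i$. Mark the empty initial segment and, for each positive multiple of $\theta^2$ up to the total mass, the first initial segment whose mass reaches it. There are at most $C/\theta$ marked segments, and every initial segment differs from a marked one by mass less than $\theta^2$. The expected maximal deviation from the mean over the marked segments is at most $(C\theta^{-1}\theta^5)^{1/2}=O(\theta^2)$. An interval corresponds to the difference of two initial segments, so (13) follows.

*Step 4: comparison of the multipliers.* For $\sigma\in[0,\Delta]$, let $y^\nu:=y(v^\nu(\sigma))$ and $\Lambda^\nu:=\Lambda(v^\nu(\sigma))$. The interval $J:=[y_i^0,y_i^1)$ satisfies $W\subseteq J\subseteq W^+$. By monotonicity,

$$|M_i(J,y^\nu)-M_i(J,v^\nu(\sigma))|\le\rho_2^\nu(\sigma).$$

Let $\rho$ be the sum of the four error terms. Applying (12), then (4) at $y^0$ and (5) at $y^1$, we find

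$$\frac{\beta\ell}{8\pi\sqrt D}-\rho\le M_i(J,y^1)-M_i(J,y^0)\le\frac{T(J)}{\Lambda^0\Lambda^1}(\Lambda^0-\Lambda^1)+C\theta^2.$$

The factor $T(J)/(\Lambda^0\Lambda^1)$ lies between $\theta/C$ and $C\theta$. Therefore

$$\Lambda^0-\Lambda^1\ge\frac1{C\sqrt D}-\frac{C\rho}\theta-C\theta. \tag{14}$$

On the other hand,

$$\bigl|1/F(v^0(\sigma))-1/F(v^1(\sigma))\bigr|\le C\bigl(1+\bigl||S^1|-|S^0|\bigr|\bigr)/s.$$

Thus (6) and (11) imply $\mathbb E\int_0^\Delta(\Lambda^0-\Lambda^1)\,d\sigma\le C\theta$. Integrating (14), taking expectations and using (13), we arrive at $D^{-1/2}\le C\theta$. For small $\theta$ this excludes $D=1$. Hence $2n/(\beta s)=D\ge1/(C\theta^2)$, which is (10). ∎

Theorem 1 makes no assumption on how $\eta$ was obtained. It covers quasi-Monte Carlo points, quantization, scenario reduction and normalized importance sampling weights, even if they are designed with full knowledge of $\xi$ and $\mathcal D$. The constant $\kappa$ may be as close to 1, and the interval of levels as short, as one likes.

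By Lemma 1, the single atom $\bar x\mathbf 1$ is already $R/\sqrt{\log s}$-accurate, which explains the upper restriction in (2). The theorem says in particular that $o(s^2)$ scenarios improve on this single one by at most a constant factor.

## 3 An exponential estimate with the optimal sample size

The exponential estimate in [5] passes through the uniform distance between distribution functions. To match Theorem 1, we instead control the sample separately in thin slabs. We rely on the following known result, in which a *box* is a product of $s$ arbitrary intervals. It combines [12, Theorem 8.3.23], applied to the class of boxes (of Vapnik–Chervonenkis dimension $2s$), with the bounded differences inequality.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. If $P_m$ is the empirical measure of $m$ independent draws from a distribution $P$ on $\mathbb R^s$, then for all $t>0$,*

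$$\mathbb P\Bigl(\sup_{B\text{ box}}|P_m(B)-P(B)|>K_0\sqrt{s/m}+t\Bigr)\le e^{-2mt^2}.$$

Let $\eta^N$ have the empirical distribution of $N$ independent copies of $\xi\sim\mathcal N(0,I_s)$.

**Theorem 3.** *There are $\theta_0,C>0$, depending only on $\kappa,p_1,p_2$, such that the following holds under (2). If $N\ge Cs^2\varepsilon^{-3}(\log s)^{-3/2}$, then $\eta^N$ is $\varepsilon$-accurate outside an event of probability at most*

$$\exp\Bigl(-\frac{\varepsilon^3(\log s)^{3/2}N}{Cs}\Bigr).$$

*Proof.* This time put $\theta:=\varepsilon\sqrt{\log s}$. Let $\omega$ be a small constant multiple of $\theta$, to be fixed below. Denote the laws of $\xi$ and $\eta^N$ by $P$ and $P_N$.

Partition $\mathbb R$ into $n:=\lceil s/\omega\rceil$ intervals of standard normal probability $1/n$. Restricting one coordinate to one of these intervals defines a slab. By Chernoff's inequality, the number $m$ of sample points in a given slab satisfies $|m-N/n|\le\omega N/(2n)$, except with probability $2\exp(-\omega^2N/(12n))$.

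Given such an $m$, apply Theorem 2 with $t=\omega/8$ to the conditional distribution on the slab. The assumption on $N$ ensures $K_0\sqrt{s/m}\le\omega/8$. Thus, except with probability $3sn\exp(-\omega^2N/(64n))$, all boxes $B$ contained in any one of the $sn$ slabs satisfy

$$|P_N(B)-P(B)|\le\frac2n\cdot\frac\omega4+\frac{\omega}{2n}=\frac\omega n.$$

Since $\log(3sn)\le s$, the exceptional probability is bounded as asserted.

Suppose that the exceptional event does not occur. Let $B$ be a box having a side of standard normal probability $q$. Cutting $B$ into at most $\min\{n,nq+2\}$ pieces, we obtain

$$|P_N(B)-P(B)|\le\omega\min\{1,\ q+2\omega/s\}. \tag{15}$$

Let $(c,p)\in\mathcal D$. In the coordinates of Section 2, let $u$ be the true solution and $y$ any empirical solution. By Lemma 1 it is enough to show that $\|y-u\|\le\theta$.

Feasibility and (15) give $F(y)\ge p-\omega$. Also $F(y)\le p+\omega$, since otherwise a slightly cheaper point would be feasible. So the means of $T(y_j)$ and of $T(u_j)$ differ by $O(\omega)$. If $\omega/\theta$ is small, it follows that some component of $y-u$ is at most $\theta/2$ and some component is at least $-\theta/2$.

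Assume that $\|y-u\|>\theta$. Then, for one of the values $\tau=\pm3\theta/4$, there are indices $i,j$ with

$$y_i\ge u_i+\tau+\theta/4,\qquad y_j\le u_j+\tau-\theta/4.$$

Choose $d=\theta/C$, independently of $\omega$, such that $T$ increases by at least $2d$ on each interval of length $\theta/8$ in $[-R-2,R+2]$. Obtain $z$ from $y$ by changing two components according to

$$T(z_i)=T(y_i)-(1+\theta/4)d,\qquad T(z_j)=T(y_j)+d.$$

Then $z_i\ge u_i+\tau+\theta/8$ and $z_j\le u_j+\tau-\theta/8$. By (3), the objective $\sum_ke^{u_k}\psi(y_k)$ changes by at most

$$d\,e^{-\tau}\bigl((1+\theta/4)e^{-\theta/8}-e^{\theta/8}\bigr)<0.$$

Performing the two changes one after the other, we can write $G(z)-G(y)=P_N(B_1)-P_N(B_2)$. Each of the boxes $B_1,B_2$ has a side of probability at most $2d/s$, because $\Phi(X(v))=e^{-T(v)/s}$. Moreover,

$$P(B_1)-P(B_2)=F(z)-F(y)\ge F(y)\,\theta d/(4s).$$

Hence (15) yields

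$$G(z)-G(y)\ge\frac{p_1\theta d}{8s}-\frac{4\omega(d+\omega)}s>0,$$

provided that $\omega/\theta$ is a sufficiently small constant. So $z$ is feasible and cheaper than $y$, a contradiction. ∎

**Corollary 1.** *Under (2), with $\theta_0$ small enough, the least number $N(s,\varepsilon)$ of atoms of an $\varepsilon$-accurate approximation of $\mathcal N(0,I_s)$ satisfies*

$$\frac{s^2}{C\,\varepsilon^3(\log s)^{3/2}}\le N(s,\varepsilon)\le\frac{C\,s^2}{\varepsilon^3(\log s)^{3/2}}.$$

*The same holds for weak accuracy.*

*Proof.* Combine Theorems 1 and 3. ∎

We have not optimized the exponent $1/8$ in (2), and we do not determine the order for smaller $\varepsilon$. The proof of Theorem 1 also uses the whole interval of probability levels. For i.i.d. samples, however, the importance of the size $s^2$ can be seen at a single level. If the cost ratio may grow like a power of $\log s$, the error even becomes unbounded. As in [5, Theorem 2], the cost vector is chosen after the approximation.

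*Example 1.* Fix $p,b\in(0,1)$ and $0<\gamma<1-\sqrt b$, and let $N=\lceil s^{1+b}\rceil$. We show that, with probability tending to one as $s\to\infty$, there is a sample-dependent $c\in[1,\log^3s]^s$ such that

$$\|y-x(c,p)\|\ge\gamma\sqrt{2\log s}\qquad\text{for all }y\in\Psi_{c,\eta^N,p}. \tag{16}$$

We use the original coordinates, and constants may now depend on $p$. Choose $b'>b$ with $\sqrt{b'}<1-\gamma$. Call a sample point *high* if its first component exceeds $\sqrt{2b'\log s}$. Put $\rho:=3\sqrt{\log s}$ and define $u>u'$ by

$$1-\Phi(u)=3s^{-1}\log s,\qquad 1-\Phi(u')=6s^{-1}\log s.$$

The normal hazard rate is $O(\sqrt{\log s})$ below $\rho$. Hence two quantiles in this range whose tail probabilities differ by a fixed factor are at least $1/(C\sqrt{\log s})$ apart.

By Markov's and Chernoff's inequalities, union bounds and Theorem 2, the following events have probability tending to one:

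- There are at most $s^{1+b-b'}$ high points, and all sample points lie in $[-\rho,\rho]^s$.
- Every sample point has a component other than the first which exceeds $u$.
- For each $j$, at most $12Ns^{-1}\log s$ points have $j$-th component above $u'$.
- The true and empirical distribution functions differ by at most $\delta:=s^{-b/4}$.

For each high point select an index $j\ne1$ at which it exceeds $u$. Call the selected indices *expensive* and give them cost $\log^3s$. Call the remaining $n\sim s$ indices *cheap* and give them cost 1. The cheap components of $x=x(c,p)$ are equal, so $\Phi(x_1)^n\ge p$ and $x_1\ge(1-o(1))\sqrt{2\log s}$.

Let $y$ be an empirical solution. Its components are components of sample points, so $\|y\|\le\rho$. We first observe that

$$\prod_{j\text{ cheap}}\Phi(y_j)\le p^{1/3}. \tag{17}$$

Otherwise, by concavity of $\log\Phi$, the mean of the cheap components exceeds $\Phi^{-1}(p^{1/(3n)})$. The point with cheap components $\Phi^{-1}(p^{1/(2n)})$ and expensive components $\rho$ is empirically feasible for large $s$. It would be cheaper than $y$ by at least $n/(C\sqrt{\log s})-2\rho s^{1+b-b'}\log^3s>0$.

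Let $\nu_d$ be the proportion of sample points which exceed $y$ in exactly $d$ cheap components and in no expensive one. Let $\nu_d^*$ be the corresponding Gaussian probability. Raise each cheap component of $y$ to $+\infty$ independently with probability $z$, and average both distribution functions. This shows $|\sum_d(\nu_d-\nu_d^*)z^d|\le\delta$. Taking $z=0$ and $z=\sqrt\delta$ gives $|\nu_1-\nu_1^*|\le3\sqrt\delta$. By (17),

$$\nu_1^*=\mathbb P(\xi\le y)\sum_{j\text{ cheap}}\Bigl(\frac1{\Phi(y_j)}-1\Bigr)\ge\frac{p-\delta}3\log\frac1p.$$

So $\nu_1\ge1/C$. By averaging, there are $O(\log s)$ cheap components which, when raised to $\rho$, cover at least $12Ns^{-1}\log s$ additional points. Raising them costs $O(\log^{3/2}s)$.

If some expensive component satisfied $y_j\ge u$, we could then lower it to $u'$ without losing feasibility, saving at least $C^{-1}\log^{5/2}s$. This contradicts optimality. Hence all expensive components of $y$ are below $u$, and $y$ covers no high point. Optimality now forces $y_1\le\sqrt{2b'\log s}$, which proves (16).
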